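# A Stochastic Real-Time Balancing Market with Storage: From Dynamic Bilevel to Static

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an aggregator that sets real-time prices for forward-looking prosumers with storage. The system price is a nonnegative function of a Markov chain with $M$ states. The storages start full, share one efficiency, and differ in capacity and in their quadratic rainflow wear costs. The aggregator commits to prices between zero and a cap, and ties are resolved in its favor. We prove that, in the absence of power limits, this multistage stochastic bilevel problem splits exactly into at most $M$ copies of the static market of Shomalzadeh, Scherpen and Camlibel. This holds for personalized prices and also for a uniform price, where the static problem is nonconvex. As a consequence, some tariff that depends only on the current state of the chain is optimal among all history-dependent tariffs, and it can be computed in polynomial time. The static comparisons of saving and participation under the two schemes carry over. With power limits, we show that personalized pricing still has an exact convex equivalent.

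## 1. Introduction

Prosumers increasingly provide flexibility through storage. A storage owner does not respond to the current price alone. It weighs that price against the uncertain prices to come and against the wear that a cycle causes. An aggregator that steers such prosumers therefore faces a multistage stochastic bilevel problem, in which every price affects both earlier and later responses.

The usual approach to bilevel tariff design is Mixed-Integer Programming (MIP) [3]. Multi-period tariff design is NP-hard in general [5]. Under uncertainty the MIP also grows with the scenario tree, and rolling-horizon heuristics are used instead [4].

Shomalzadeh, Scherpen and Camlibel [1] found an exact alternative for a single time-step. They showed that *personalized pricing* has a convex equivalent, and that it gives the aggregator at least the saving and participation of *uniform pricing*. They also suggested that the scheme applies to dynamic markets. Their sequel [2] obtains a convex equivalent for deterministic load shifting with personalized prices and no price cap. To our knowledge, no efficient exact method is known when heterogeneous storages share one price under uncertainty.

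Related pricing problems have been solved in economics. Board [12] finds optimal price paths for buyers who purchase once. Kruse and Strack [13] implement stopping rules by posted prices. Berbeglia et al. [14] study storable goods in a deterministic market. In our setting, agents with different costs buy and sell repeatedly, and their costs depend on their whole past schedule.

*Contributions:* We keep the three prosumer parameters of [1] and let them describe capacity and rainflow wear. All results concern the model of Section 2, which has initially full storages, a common efficiency, nonnegative Markov prices, commitment and favorable tie-breaking.

The main result, Theorem 9, assumes no power limits. It shows that the dynamic market is a weighted sum of static markets. The weights and the static system prices do not depend on the prosumers' capacities, their wear costs or the pricing scheme. The theorem gives a globally optimal tariff explicitly and in polynomial time.

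Two further results allow power limits. Theorem 6 gives a convex equivalent for personalized prices under arbitrary exogenous limits. Proposition 11 extends the optimal tariff to tapering limits with a common rate, when wear is linear and there is no coupling constraint.

Several tools have a history. Splitting a battery into layers of increasing wear cost is due to Xu et al. [6], and convexity of rainflow wear to Shi et al. [7]. Lemma 1 collects facts from the theory of hysteresis [8] and truncated variation [9], which we prove for completeness. Writing the leader's payment in terms of the response is used in [1, 15]. Removing losses by a shadow price is standard in finance [16]. Lemma 8 is a two-sided, finite-state relative of the Bank–El Karoui representation [10], and resembles nonlinear spectral decompositions [11]. The new result is the exact solution of the bilevel problem.

Section 2 presents the model and Section 3 solves it. Section 4 compares the two pricing schemes, Section 5 works through a case study, and Section 6 concludes. The lemmas are proved in Appendix A.

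## 2. Problem formulation

### 2.1. The prosumers/aggregator model

The market state $\xi_1,\dots,\xi_T$ is a Markov chain on a set $S$ with $M$ elements. It has initial law $\alpha$ and a substochastic transition matrix $P$ of spectral radius less than one. Missing probability in $\alpha$ or $P$ ends the market, so $\mathbb E T<\infty$. This covers discounted infinite horizons. It also covers a fixed horizon $T$ with $L$ price levels, for which $M=TL$.

All agents share a filtration $(\mathcal F_t)$ with respect to which $\xi$ is Markov. Prices and decisions are bounded adapted processes. At the start of step $t$, the Transmission System Operator (TSO) announces the price $p_t=p(\xi_t)\ge0$.

Each prosumer $i\in N=\{1,\dots,n\}$ owns a storage of capacity $m_i$. The storage starts full, and energy left at the end has no value. Let $y_{it}$ be the net energy taken out up to step $t$. We call a process $y\ge0$ with $y_0=0$ a *schedule*, and write $\Delta y_t=y_t-y_{t-1}$.

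Recharging one unit takes $1/\eta$ units from the grid, where $\eta\in(0,1]$. The expected revenue of $y$ at prices $x$, with and without losses, is

$$
[x,y]=\mathbb E\sum_{t=1}^T x_t\big((\Delta y_t)^+-\eta^{-1}(\Delta y_t)^-\big),\qquad
\langle x,y\rangle=\mathbb E\sum_{t=1}^T x_t\,\Delta y_t .
$$

For $x\ge0$, the map $y\mapsto[x,y]$ is concave and positively homogeneous, hence superadditive. It is additive on schedules that never move in opposite directions.

Wear is measured by *rainflow counting*. Append a zero to the path $y$ and keep only its turning points. While more than two monotone runs remain, choose a shortest run, record its length and delete its two ends. This run can be taken interior: if an outer run is shortest, its neighbor has the same length. Finally, record the height of the remaining peak. The recorded numbers $\delta_j(y)$ are the *cycle depths*. For a function $\Phi$ with $\Phi(0)=0$, put

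$$
W_\Phi(y)=\mathbb E\sum_j\Phi(\delta_j(y)).
$$

A cycle of depth $\delta$ costs prosumer $i$ the amount $\Phi_i(\delta)=\frac12a_i\delta^2+b_i\delta$, where $a_i,b_i\ge0$. Near-quadratic laws are used for lithium-ion cells [6]. Given a price process $x_i$, the prosumer solves

$$
\max_{y_i}\ [x_i,y_i]-W_{\Phi_i}(y_i)\quad\text{subject to}\quad 0\le y_{it}\le m_i\ \ \forall t. \tag{1}
$$

Only where stated, we add to (1) the *power limits*

$$
-\underline\ell_{it}\le\Delta y_{it}\le\bar\ell_{it}, \tag{2}
$$

where $\underline\ell_i$ and $\bar\ell_i$ are given adapted processes with values in $[0,\infty]$.

### 2.2. The dynamic bilevel problem and its static counterpart

The aggregator knows all parameters and commits to the price processes. It maximizes its expected saving relative to trading with the TSO:

$$
\begin{aligned}
\max_{x,y}\quad&\sum_{i\in N}[p-x_i,\,y_i]\\
\text{subject to}\quad&0\le x_{it}\le\bar\rho,\qquad \sum_{i\in N}y_{it}\le f\qquad\forall i,t,\\
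&y_i\text{ solves (1)}\qquad\forall i.
\end{aligned}\tag{3}
$$

Here $\bar\rho<\infty$ is the price cap, and $f\in(0,\infty]$ bounds the net energy drawn from the portfolio. Maximizing over $y$ resolves ties in the aggregator's favor. We call this problem PP. Adding the constraint $x_1=\dots=x_n$ gives the problem UP.

For $T=1$ and a TSO price $q$, problem (3) becomes the *static problem*

$$
\pi(q)=\max\Big\{\sum_i(q-x_i)y_i:\ 0\le x_i\le\bar\rho,\ \sum_iy_i\le f,\ y_i\in\operatorname*{argmax}_{0\le\delta\le m_i}\big(x_i\delta-\Phi_i(\delta)\big)\Big\}, \tag{4}
$$

again with equal prices under UP. These are the two problems of [1, Section 4] with $b_i\ge0$.

## 3. On the solution of the dynamic bilevel problem

We first construct prices that induce a given schedule. We then show that these prices are the cheapest ones, which removes the lower level. Finally, we decompose the TSO price.

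### 3.1. Schedules and prices generated by relays

Fix an adapted *direction* $\sigma_t\in\{0,1\}$, where $1$ means discharge and $0$ means recharge. For an adapted set $A\subseteq\{1,\dots,T\}$ of *active* steps, define two processes:

- The *relay* $s^A_t$ is the value of $\sigma$ at the last active step up to $t$. It is $0$ if there is none.
- The *relay price* $h^A_t$ is the probability, given $\mathcal F_t$, that a first active step from $t$ onward exists and has $\sigma=1$.

For bounded adapted processes $R,\theta\ge0$, put

$$
\mathcal Y(\sigma,R)=\int_0^\infty s^{\{R>z\}}\,dz,\qquad
\mathcal X(\sigma,\theta)=\int_0^\infty h^{\{\theta>c\}}\,dc .
$$

Thus $\mathcal Y(\sigma,R)$ moves the first $R_t$ layers of a storage in direction $\sigma_t$ and leaves the other layers alone. We also write

$$
U(y)=\sum_t(\Delta y_t)^+,\qquad \nu(A)=\mathbb E\,U(s^A),\qquad D_z(y)=\sum_j(\delta_j(y)-z)^+ .
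$$

**Lemma 1.** *Let $y$ be a schedule and $z\ge0$. The following hold on every sample path.*

*I) $D_z(y)$ is the maximum of $\sum_{j=1}^J(y_{t'_j}-y_{t_j}-z)$ over $J\ge0$ and $0\le t_1\le t_1'\le\dots\le t_J\le t_J'\le T$. In particular, $(z,y)\mapsto D_z(y)$ is convex and subadditive.*

*II) If $y\le m$, then $y=\mathcal Y(\sigma,R)$ for some adapted $\sigma$ and $R\le m$.*

*III) If $y=\mathcal Y(\sigma,R)$, then $\#\{j:\delta_j(y)>z\}=U(s^{\{R>z\}})$.*

*IV) Let $y=\mathcal Y(\sigma,R)$, and let $g$ be nondecreasing with $g(0)=0$. Then $\mathcal Y(\sigma,g(R))$ is additive in $g$, and its cycle depths are the nonzero numbers $g(\delta_j(y))$.*

The next lemma connects relay prices with cycles. It is used for both levels of the problem.

**Lemma 2.** *For a fixed direction $\sigma$, the following hold.*

*I) $\langle h^A,y\rangle\le z\,\nu(A)+\mathbb E D_z(y)$ for every schedule $y$ and every $z\ge0$.*

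*II) If $A\subseteq B$, then $\langle h^A,s^B\rangle=\langle h^B,s^A\rangle=\nu(A)\le\nu(B)$.*

It follows that static best responses can be assembled into a dynamic one.

**Lemma 3.** *Let $0\le\theta\le\bar\rho$. Suppose that $R_t$ maximizes $\theta_t\delta-\Phi_i(\delta)$ over $[0,m_i]$ for every $t$. Put*

$$
x=\eta^{1-\sigma}\mathcal X(\sigma,\theta),\qquad y=\mathcal Y(\sigma,R).
$$

*Then $0\le x\le\bar\rho$, the schedule $y$ solves (1) at prices $x$, and $[x,y]=\langle\mathcal X(\sigma,\theta),y\rangle$.*

### 3.2. From bilevel to single-level

For $c\ge0$, let $r_i(c)$ be the largest maximizer of $c\delta-\Phi_i(\delta)$ over $[0,m_i]$. The function $r_i$ is nondecreasing and right-continuous. The set of all maximizers is $[r_i(c-),r_i(c)]$, where $r_i(0-)=0$.

Consider a group $G\subseteq N$ that shares a price. Put $r_G=\sum_{i\in G}r_i$ and $m_G=\sum_{i\in G}m_i$. For $0\le\delta\le m_G$, define

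$$
\begin{gathered}
\varphi_G(\delta)=\min\{c\ge0:r_G(c)\ge\delta\},\qquad \Psi_G(\delta)=\delta\,\varphi_G(\delta),\\
\Phi_G(\delta)=\int_0^\delta\varphi_G(z)\,dz=\int_0^\infty(\delta-r_G(c))^+\,dc .
\end{gathered}\tag{5}
$$

Thus $\Psi_G(\delta)$ is the least static payment that buys $\delta$ from the group. For $G=\{i\}$ we recover $\Phi_i$, and $\Psi_i(\delta)=a_i\delta^2+b_i\delta$.

To split $\delta$ within the group, let $c=\varphi_G(\delta)$ and set

$$
g_i(\delta)=(1-\lambda)r_i(c-)+\lambda r_i(c),
$$

where the common $\lambda\in[0,1]$ is chosen so that $\sum_{i\in G}g_i(\delta)=\delta$. Each $g_i$ is nondecreasing and vanishes at zero.

**Lemma 4.** *All schedules $y_i\le m_i$ satisfy*

$$
\sum_{i\in G}W_{\Phi_i}(y_i)\ge W_{\Phi_G}\Big(\sum_{i\in G}y_i\Big).
$$

*If $Y=\mathcal Y(\sigma,R)$ with $R\le m_G$, then the schedules $y_i=\mathcal Y(\sigma,g_i(R))$ sum to $Y$, never move in opposite directions, and give equality.*

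The least dynamic payment turns out to be a rainflow cost as well.

**Lemma 5.** *Let $G=\{i\}$ with power limits (2), or let $G=N$ without power limits.*

*I) Let $y_i$, $i\in G$, be best responses to a common price $0\le x\le\bar\rho$, and let $Y$ be their sum. Then $Y\le r_G(\bar\rho)$ almost surely, and $\sum_{i\in G}[x,y_i]\ge W_{\Psi_G}(Y)$.*

*II) Let $Y=\mathcal Y(\sigma,R)$ with $R\le r_G(\bar\rho)$, and suppose that $Y$ satisfies (2) in the first case. Then the schedules of Lemma 4 are best responses to*

$$
x=\eta^{1-\sigma}\mathcal X(\sigma,\varphi_G(R)). \tag{6}
$$

*This price lies in $[0,\bar\rho]$, and the total payment is exactly $W_{\Psi_G}(Y)$.*

**Theorem 6.** *With arbitrary power limits (2), PP has the same value as the convex problem*

$$
\max_y\ \sum_{i\in N}\big([p,y_i]-W_{\Psi_i}(y_i)\big)\quad\text{subject to (2)},\quad 0\le y_{it}\le r_i(\bar\rho),\quad\sum_iy_{it}\le f. \tag{7}
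$$

*Every solution of (7), together with the prices (6) for the groups $\{i\}$, solves PP. The same holds if any convex constraints on the schedules are added to the upper level of PP and to (7).*

*Proof.* By Lemma 5.I, the schedules of a feasible point of PP are feasible for (7), with an objective at least as large. By Lemmas 1.II and 5.II, every feasible point of (7) is induced in PP with the same objective. Neither direction changes the schedules, so extra constraints on them are preserved. Finally,

$$
W_{\Psi_i}(y)=b_i\,\mathbb ED_0(y)+2a_i\int_0^\infty\mathbb ED_z(y)\,dz
$$

is convex by Lemma 1.I. ∎

Two obstacles remain. Problem (7) has variables for every history, so it may be exponentially large or infinite. Under a uniform price, moreover, $\Psi_N$ is generally nonconvex. The next subsection removes both obstacles when there are no power limits.

### 3.3. From dynamic to static

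We first absorb the losses into the TSO price. Consider the Bellman equations of a unit storage without wear,

$$
V_0=\max(PV_0,\ p+PV_1),\qquad V_1=\max(PV_1,\ -p/\eta+PV_0).
$$

Since $P$ has spectral radius less than one, they have a unique solution in $\mathbb R^S\times\mathbb R^S$, which linear programming finds. Subtracting them shows that $\tilde p=V_0-V_1$ is the componentwise median of $p$, $P\tilde p$ and $p/\eta$. Hence

$$
p\le\tilde p\le p/\eta,\qquad \tilde p=p\ \text{ where }\tilde p>P\tilde p,\qquad \tilde p=p/\eta\ \text{ where }\tilde p<P\tilde p. \tag{8}
$$

For $\eta=1$ we simply have $\tilde p=p$.

Put $\sigma(v)=1$ if $\tilde p(v)>(P\tilde p)(v)$, and $\sigma(v)=0$ otherwise. Take $\sigma_t=\sigma(\xi_t)$, and identify a set $A\subseteq S$ with the steps at which $\xi_t\in A$. By the Markov property, $h^A_t=h^A(\xi_t)$, where $h^A\in[0,1]^S$ is the unique solution of

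$$
h^A=\sigma\ \text{ on }A,\qquad h^A=Ph^A\ \text{ off }A .
$$

**Example 7.** Let $S=\{1,2,3\}$, $\eta=1$ and $p=(2,10,20)$, and let every entry of $P$ be $1/4$. Then $Pp=(8,8,8)$ and $\sigma=(0,1,1)$. We have

$$
p=4\,(0,1,1)+12\,(0,\tfrac13,1)+4\,(\tfrac12,\tfrac12,1).
$$

The three vectors are the relay prices of the nested sets $\{1,2,3\}$, $\{1,3\}$ and $\{3\}$.

Such a decomposition always exists.

**Lemma 8.** *There are $K\le M$, numbers $0=q_0<q_1<\dots<q_K$, and sets $A_1\supset\dots\supset A_K$ contained in $\{v:\tilde p(v)\ne(P\tilde p)(v)\}$, such that*

$$
\tilde p=\sum_{k=1}^K(q_k-q_{k-1})\,h^{A_k}. \tag{9}
$$

*For rational data, these objects and the numbers $\nu(A_k)$ can be computed in polynomial time.*

Write $h^k=h^{A_k}$, $s^k=s^{A_k}$, $\nu_k=\nu(A_k)$ and $\nu_{K+1}=0$. The weights

$$
\mu_k=\nu_k-\nu_{k+1}
$$

are nonnegative by Lemma 2.II. The pairs $(q_k,\mu_k)$ depend only on $\alpha$, $P$, $p$ and $\eta$. We can now state the main result.

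**Theorem 9.** *Consider PP or UP without power limits. The static problem (4) of the same scheme has optimal solutions $(x^k,y^k)$ at the prices $q_1,\dots,q_K$ that are componentwise nondecreasing in $k$. For any such choice, with $x^0=y^0=0$, the following hold.*

*I) A global optimum of the dynamic problem is*

$$
x_{it}=\eta^{1-\sigma(\xi_t)}\sum_{k=1}^K(x_i^k-x_i^{k-1})\,h^k(\xi_t),\qquad
y_{it}=\sum_{k=1}^K(y_i^k-y_i^{k-1})\,s^k_t. \tag{10}
$$

*In particular, the tariff depends only on the current market state.*

*II) The optimal saving is*

$$
\sum_{k=1}^K\mu_k\,\pi(q_k), \tag{11}
$$

*and the expected profit of prosumer $i$ is $\sum_k\mu_k\big(x_i^ky_i^k-\Phi_i(y_i^k)\big)$.*

*III) For rational data, an optimal tariff and its value can be computed in time polynomial in $n$, $M$ and the bit length.*

*Proof.* **Step 1: the static problem.** Let $\bar\delta=\min\{f,r_N(\bar\rho)\}$. For UP, put $\Psi=\Psi_N$. For PP, introduce auxiliary prosumers with parameters $(2a_i,b_i,r_i(\bar\rho))$, whose wear functions are the $\Psi_i$. Let $\Psi$ be their aggregate wear function from (5), and let $\hat g_i$ be their splitting functions.

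In both schemes, Lemmas 4 and 5 with $T=1$ give

$$
\pi(q)=\max_{0\le\delta\le\bar\delta}\ \big(q\delta-\Psi(\delta)\big). \tag{12}
$$

The maximum is attained because $\Psi$ is lower semicontinuous. The function $\pi$ is convex and nondecreasing, and $\pi(0)=0$.

Any maximizers $\delta^k$ at the strictly increasing prices $q_k$ are nondecreasing in $k$. For UP, take $x_i^k=\varphi_N(\delta^k)$ and $y_i^k=g_i(\delta^k)$. For PP, take $y_i^k=\hat g_i(\delta^k)$ and $x_i^k=\varphi_i(y_i^k)$. These are nondecreasing optimal solutions.

**Step 2: an upper bound.** Take any feasible point of the dynamic problem, and let $Y=\sum_iy_i$. By Lemma 5.I, we have $0\le Y\le\bar\delta$ and the total payment is at least $W_\Psi(Y)$. For PP, this last claim also uses Lemma 4 for the auxiliary prosumers. By (8), $[p,y_i]\le\langle\tilde p,y_i\rangle$. The saving is therefore at most

$$
\langle\tilde p,Y\rangle-W_\Psi(Y). \tag{13}
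$$

Consider the slopes

$$
z_k=\frac{\pi(q_k)-\pi(q_{k-1})}{q_k-q_{k-1}},\qquad 0\le z_1\le\dots\le z_K .
$$

Expand $\tilde p$ by (9), and apply Lemma 2.I with $z=z_k$ to the $k$th term:

$$
\langle\tilde p,Y\rangle\le\sum_k\big(\pi(q_k)-\pi(q_{k-1})\big)\nu_k+\mathbb E\sum_j\sum_k(q_k-q_{k-1})\big(\delta_j(Y)-z_k\big)^+ .
$$

The first sum equals (11) by summation by parts. For the second, fix $\delta\in[0,\bar\delta]$. The indices with $z_k<\delta$ form an initial segment $1,\dots,l$, possibly empty. By (12),

$$
\sum_k(q_k-q_{k-1})(\delta-z_k)^+=q_l\delta-\pi(q_l)\le\Psi(\delta).
$$

So the second sum is at most $W_\Psi(Y)$, and (13) is at most (11). This step does not need $\Psi$ to be convex.

**Step 3: attainment.** Let $k(v)$ be the largest $k$ with $v\in A_k$, or zero if there is none. Put

$$
\theta_{it}=x_i^{k(\xi_t)},\qquad R_{it}=y_i^{k(\xi_t)}.
$$

Since the static solutions are nondecreasing, (10) reads $x_i=\eta^{1-\sigma}\mathcal X(\sigma,\theta_i)$ and $y_i=\mathcal Y(\sigma,R_i)$. By Lemma 3, $y_i$ is a best response to $x_i$, and the price bounds hold. Also, $\sum_iy_{it}\le\sum_iy_i^K\le f$. Equal static prices give equal dynamic prices. Hence (10) is feasible.

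By Lemma 2.II,

$$
\langle h^k,s^l\rangle=\nu_{\max(k,l)}=\sum_{j\ge\max(k,l)}\mu_j .
$$

The schedule $y_i$ rises only where $\tilde p>P\tilde p$ and falls only where $\tilde p<P\tilde p$. Thus $[p,y_i]=\langle\tilde p,y_i\rangle$ by (8). Expanding (9) and (10), and using Lemma 3 for the payment, gives

$$
[p,y_i]=\sum_j\mu_j\,q_jy_i^j,\qquad [x_i,y_i]=\sum_j\mu_j\,x_i^jy_i^j .
$$

The saving of (10) is therefore (11). Moreover, Lemma 1.III gives

$$
W_{\Phi_i}(y_i)=\sum_k\nu_k\big(\Phi_i(y_i^k)-\Phi_i(y_i^{k-1})\big)=\sum_j\mu_j\Phi_i(y_i^j).
$$

This proves I and II.

**Step 4: computation.** Each $r_i$ is piecewise linear with at most two breakpoints. Hence $\Psi$ is piecewise quadratic with $O(n)$ convex pieces, which sorting finds. Each of the $K\le M$ problems (12) is solved by inspecting these pieces. Together with Lemma 8, this proves III. ∎

**Remark 10.** Favorable tie-breaking is inessential for the value when $f=\infty$ and $p\le\bar\rho$. Replace the tariff (10) by $(1-\varepsilon)x_i+\varepsilon p$, with $0<\varepsilon<1$. This adds $\varepsilon[p-x_i,\cdot\,]$ to an objective that $y_i$ maximizes. Every new best response $y_i'$ therefore satisfies $[p-x_i,y_i']\ge[p-x_i,y_i]$. The aggregator obtains at least $1-\varepsilon$ times (11), however ties are broken.

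### 3.4. On power limits

Theorem 9 extends to storages whose power tapers as they approach a bound, as in a first-order thermal model.

**Proposition 11.** *Let $f=\infty$ and $a_i=0$ for all $i$. Add to (1) the constraints*

$$
-\kappa\,y_{i,t-1}\le\Delta y_{it}\le\kappa\,(m_i-y_{i,t-1}), \tag{14}
$$

*with a common $\kappa\in(0,1]$. For both PP and UP, the optimal value and an optimal tariff are those of Theorem 9 for the chain*

$$
P_\kappa=\kappa P\big(I-(1-\kappa)P\big)^{-1},\qquad \alpha_\kappa^\top=\kappa\,\alpha^\top\big(I-(1-\kappa)P\big)^{-1}.
$$

*Proof.* Consider an auxiliary market in which an independent public coin opens each step with probability $\kappa$. Storages move freely at open steps and do not move at other steps. Observed at its open steps, this is the market of Section 2 for $(\alpha_\kappa,P_\kappa)$. Here wear equals $b_i\,\mathbb EU(y_i)$.

Averaging an auxiliary schedule over the coins gives a schedule that satisfies (14). At nonnegative prices that do not depend on the coins, averaging does not lower the prosumer's profit, by Jensen's inequality.

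Conversely, let $y$ satisfy (14). Define an auxiliary schedule $u$ by setting, at open steps,

$$
\Delta u_t=\frac{(m_i-u_{t-1})\,\Delta y_t}{\kappa(m_i-y_{t-1})}\ \text{ if }\Delta y_t>0,\qquad
\Delta u_t=\frac{u_{t-1}\,\Delta y_t}{\kappa\,y_{t-1}}\ \text{ if }\Delta y_t<0,
$$

and $\Delta u_t=0$ otherwise. Then $0\le u\le m_i$. By induction, the coin averages of $u_t$ and $(\Delta u_t)^\pm$ are $y_t$ and $(\Delta y_t)^\pm$.

Thus the prosumer's optimal profit is the same in both markets. Every feasible point of the tapered market gives a feasible point of the auxiliary market with the same saving.

The auxiliary optimum (10) uses a tariff that depends only on $\xi_t$, so it can be posted at every step. Its schedules move only in direction $\sigma(\xi_t)$, so averaging preserves all payoffs. The averaged schedules are therefore best responses, and they attain the same saving. ∎

**Remark 12.** With arbitrary limits (2), UP is NP-hard, by the vertex cover reduction of Guruswami et al. [17]. Given a graph $(V,E)$, use one step per vertex, with $p=\bar\rho=2$, $f=\infty$, $a_i=0$, $m_i=1$ and no recharging. Each vertex gives a prosumer with $b_i=0$ that can discharge only in its step. Each edge gives one with $b_i=1$ that can discharge only in its two steps. Prices can be rounded down to $\{0,1\}$ without loss. The optimal saving is $2|V|+|E|$ minus the size of a minimum vertex cover. Unless P = NP, some restriction on power limits is therefore necessary in Theorem 9.III.

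## 4. Personalized pricing vs. uniform pricing

In this section there are no power limits. Both schemes have the same pairs $(q_k,\mu_k)$, so static comparisons extend to the dynamic market. Let $J_{\rm PP}$ and $J_{\rm UP}$ be the optimal dynamic savings. The first result says that the relative advantage of personalization is never larger than its worst static value.

**Proposition 13.** *Fix the prosumers, $\bar\rho$ and $f$. Then $J_{\rm UP}\le J_{\rm PP}$, and*

$$
\inf_{(\alpha,P,p):\,J_{\rm PP}>0}\ \frac{J_{\rm UP}}{J_{\rm PP}}=\inf_{q:\,\pi_{\rm PP}(q)>0}\ \frac{\pi_{\rm UP}(q)}{\pi_{\rm PP}(q)} .
$$

*Proof.* UP is a restriction of PP. If $\pi_{\rm UP}\ge\gamma\,\pi_{\rm PP}$ at every $q\ge0$, then $J_{\rm UP}\ge\gamma J_{\rm PP}$ by (11). Conversely, every static market is a dynamic market with $M=1$ and $P=0$. ∎

The participation result of [1] holds on every sample path.

**Proposition 14.** *Let $a_i>0$ for all $i$, and use the solutions (10). At every time, each prosumer that has delivered energy under UP has also delivered energy under PP.*

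*Proof.* Prosumer $i$ has delivered energy by time $t$ exactly when some $\tau\le t$ has $\sigma(\xi_\tau)=1$ and $y_i^{k(\xi_\tau)}>0$. The functions $\sigma$ and $k$ are the same in both schemes. It suffices to show that, in the static problem at any price $q$, $y_i^{\rm UP}>0$ implies $y_i^{\rm PP}>0$.

Let $x$ be the optimal uniform price, and let $y_i^{\rm UP}>0$. Then $b_i<x\le q$ and $r_i(\bar\rho)>0$. Suppose that $y_i^{\rm PP}=0$. Buying a little from $i$ would increase the saving, so we must have $\sum_jy_j^{\rm PP}=f$.

Shifting a little from a participating prosumer $j$ to $i$ cannot help either. Hence $2a_jy_j^{\rm PP}+b_j\le b_i<x$, which gives $y_j^{\rm PP}\le r_j(x)=y_j^{\rm UP}$. Therefore $f\le\sum_{j\ne i}y_j^{\rm UP}<f$, a contradiction. ∎

## 5. Case study

We continue Example 7 with a uniform initial law. Each state is visited $4/3$ times in expectation. Formula (A.3) gives $\nu=(\frac43,\frac89,\frac23)$.

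Take two prosumers with $(a_i,b_i,m_i)$ equal to $(1,0,4)$ and $(\frac12,8,20)$. Let $\bar\rho=20$ and $f=\infty$. The three static markets have the following exact solutions.

| $q_k$ | $\mu_k$ | UP price | UP flexibility | $\pi_{\rm UP}$ | PP prices | PP flexibility | $\pi_{\rm PP}$ |
|---|---|---|---|---|---|---|---|
| 4 | 4/9 | 2 | (2, 0) | 4 | (2, 0) | (2, 0) | 4 |
| 16 | 2/9 | 11 | (4, 6) | 50 | (4, 12) | (4, 8) | 80 |
| 20 | 2/3 | 13 | (4, 10) | 98 | (4, 14) | (4, 12) | 136 |

The uniform problem is nonconvex. At $q=16$, it has a second local optimum at $x=4$, with saving $48$.

By (10), an optimal uniform tariff in the three market states is

$$
2\,(0,1,1)+9\,(0,\tfrac13,1)+2\,(\tfrac12,\tfrac12,1)=(1,6,13),
$$

and $J_{\rm UP}=704/9$. The personalized tariffs are $(0,\frac83,4)$ and $(1,5,14)$, and $J_{\rm PP}=992/9$.

Solving the static uniform problem at the *current* TSO price would give $(1,4,13)$ instead. The theorem applies the static model at the prices $q_k$, which need not be prices that the TSO ever announces.

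## 6. Conclusions

We have solved a multistage stochastic bilevel pricing problem for storages that differ in capacity and rainflow wear. Without power limits, its optimum is assembled from at most $M$ static markets, under both personalized and uniform pricing. The resulting tariff depends only on the current market state and is computable in polynomial time.

With arbitrary exogenous power limits, personalized pricing has a convex equivalent on the scenario tree, whereas uniform pricing is NP-hard. We have not treated unequal efficiencies or general initial charges, nor uniform pricing under constant power ratings.

## Appendix A. Proofs of lemmas

**Proof of Lemma 1.**

I: Call the maximum $F_z$. Appending a zero does not change it. An optimal family with the fewest intervals has distinct endpoints, and can be moved so that its intervals start at local minima and end at local maxima. We may therefore keep only the turning points. The claim is clear for at most one peak. It remains to show that deleting a shortest interior run, of length $\delta$, lowers $F_z$ by $(\delta-z)^+$.

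Suppose that $z\le\delta$. Every run has length at least $z$, both before and after the deletion. An interval containing a falling run can then be split there without loss. So $F_z$ is the total rise minus $z$ times the number of rising runs. The deletion lowers this quantity by $\delta-z$.

Suppose that $z>\delta$. An optimal family cannot use both ends of the run, since dropping both gains $z-\delta$. If it uses one end, replace that end by the nearest turning point of the same type beyond the other end. The new point is at least as extreme, because the run is shortest. Hence $F_z$ is unchanged.

II: Write $s^z=s^{\{R>z\}}$, and suppose that $\sigma$ and $R$ have been chosen up to step $t-1$. If $y_t\ge y_{t-1}$, take $\sigma_t=1$ and the least $R_t\in[0,m]$ with

$$
R_t+\int_{R_t}^m s^z_{t-1}\,dz=y_t .
$$

It exists because the left side increases continuously from $y_{t-1}$ to $m$. Otherwise, take $\sigma_t=0$ and the least $R_t$ with $\int_{R_t}^m s^z_{t-1}\,dz=y_t$. Both choices are adapted.

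III: Put $w=\int_z^\infty s^{z'}dz'$. At each step all relays that move do so in the same direction, so $U(w)=\int_z^\infty U(s^{z'})\,dz'$. Since $0\le y-w\le z$, part I gives $D_z(y)\le U(w)$.

Whenever $w$ rises, we have $y_t-w_t=z$. Whenever $w$ falls, and also at $t=0$, we have $y_t=w_t$. For each maximal group of rises not separated by a fall, take the interval from the preceding fall, or from time zero, to the last rise. These intervals give $D_z(y)\ge U(w)$ in part I. Thus

$$
D_z(y)=U(w)=\int_z^\infty U(s^{z'})\,dz'. \tag{A.1}
$$

Taking right derivatives in $z$ proves the claim.

IV: On a given path, let $R^1<R^2<\dots$ be the positive values of $R$, and put $R^0=0$. Then

$$
\mathcal Y(\sigma,g(R))=\sum_l\big(g(R^l)-g(R^{l-1})\big)\,s^{\{R\ge R^l\}},
$$

which is additive in $g$. By III, every cycle depth of $y$ is some $R^l$, and exactly $U(s^{\{R\ge R^l\}})$ of them are at least $R^l$. Hence $U(s^{\{g(R)>z\}})=\#\{j:g(\delta_j(y))>z\}$. Applying III to $\mathcal Y(\sigma,g(R))$ finishes the proof. ∎

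**Proof of Lemma 2.** Put $h^A_t=0$ for $t>T$, and let $e_t=h^A_t-\mathbb E[h^A_{t+1}\mid\mathcal F_t]$. At inactive steps, $e_t=0$. At active steps, $h_t^A=\sigma_t$, so $e_t\ge0$ if $\sigma_t=1$ and $e_t\le0$ if $\sigma_t=0$. Since $\mathbb ET<\infty$, summation by parts gives, for every schedule $u$,

$$
\langle h^A,u\rangle=\mathbb E\sum_{t\le T}u_te_t. \tag{A.2}
$$

Among schedules with $0\le u\le1$, this is maximized by every $u$ that agrees with $\sigma$ on $A$.

II: The relay $s^A$ rises only when $h^B=1$ and falls only when $h^B=0$. So $\langle h^B,s^A\rangle=\nu(A)$. Taking $B=A$ shows that the maximum just described is $\nu(A)$. Since $s^B$ agrees with $\sigma$ on $A$, we get $\langle h^A,s^B\rangle=\nu(A)$. Finally, $0\le h^A\le1$ gives $\langle h^A,s^B\rangle\le\nu(B)$.

I: Represent $y$ as in Lemma 1.II, with its own direction, and take $w$ from (A.1). Since $0\le y-w\le z$, we have $\langle h^A,y-w\rangle\le z\,\nu(A)$. Since $0\le h^A\le1$, we have $\langle h^A,w\rangle\le\mathbb EU(w)=\mathbb ED_z(y)$. Add the two inequalities. ∎

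**Proof of Lemma 3.** Write $X=\mathcal X(\sigma,\theta)$. The bounds $0\le X\le\bar\rho$ follow from the definition. By (5), every schedule $u\le m_i$ satisfies

$$
W_{\Phi_i}(u)=\int_0^\infty\mathbb ED_{r_i(c)}(u)\,dc .
$$

Apply Lemma 2.I with $A=\{\theta>c\}$ and $z=r_i(c)$, and integrate over $c$:

$$
\langle X,u\rangle-W_{\Phi_i}(u)\le\int_0^\infty r_i(c)\,\nu(\{\theta>c\})\,dc .
$$

We show that $y$ gives equality. If $\theta_t>c$, then $R_t\ge r_i(c)$. If $\theta_t\le c$, then $R_t\le r_i(c)$. So $\{\theta>c\}\subseteq\{R>z\}$ for $z<r_i(c)$, and the reverse inclusion holds for $z\ge r_i(c)$. Lemma 2.II and (A.1) give

$$
\langle h^{\{\theta>c\}},y\rangle=r_i(c)\,\nu(\{\theta>c\})+\mathbb ED_{r_i(c)}(y),
$$

which is the required equality for every $c$.

Finally, $x\le X\le x/\eta$, so $[x,u]\le\langle X,u\rangle$ for all $u$. Equality holds for $u=y$, because $y$ moves only in direction $\sigma$. Hence $y$ solves (1). ∎

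**Proof of Lemma 4.** By Lemma 1.I,

$$
D_{r_G(c)}\Big(\sum_iy_i\Big)\le\sum_iD_{r_i(c)}(y_i).
$$

Integrating over $c$ and using (5) gives the inequality.

For fixed $\delta$ and $c$, the numbers $g_i(\delta)-r_i(c)$ are all nonnegative if $c<\varphi_G(\delta)$, and all nonpositive otherwise. By (5), $\sum_i\Phi_i(g_i(\delta))=\Phi_G(\delta)$. Lemma 1.IV now shows that the stated schedules sum to $Y$ and give equality. They all move in direction $\sigma$. ∎

**Proof of Lemma 5.**

I: Write a best response as $y_i=\mathcal Y(\sigma,R)$ with $R\le m_i$. Put $r=r_i(\bar\rho)$ and $y'=\mathcal Y(\sigma,\min(R,r))$. Each increment of $y'$ lies between zero and the increment of $y_i$, so $y'$ is feasible.

Passing from $y_i$ to $y'$ loses revenue at most $\bar\rho\int_r^{m_i}\nu(\{R>z\})\,dz$. By Lemma 1.III, it saves wear $\int_r^{m_i}\varphi_i(z)\,\nu(\{R>z\})\,dz$. Since $\varphi_i(z)>\bar\rho$ for $z>r$, optimality forces $\nu(\{R>z\})=0$ for almost every $z>r$. Thus $y_i=y'\le r$ almost surely, and $Y\le r_G(\bar\rho)$.

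Let $B=\sum_i[x,y_i]$, so that $B\le[x,Y]$. For $0<\varepsilon<1$, split $(1-\varepsilon)Y$ among the group as in Lemma 4. For a single prosumer, this schedule also satisfies (2). Adding the prosumers' optimality inequalities and using both parts of Lemma 4, we obtain

$$
B-W_{\Phi_G}(Y)\ \ge\ \sum_i\big([x,y_i]-W_{\Phi_i}(y_i)\big)\ \ge\ (1-\varepsilon)B-W_{\Phi_G}\big((1-\varepsilon)Y\big).
$$

Scaling a path scales its cycle depths. With $\delta_j=\delta_j(Y)$, it follows that

$$
B\ge\mathbb E\sum_j\frac{\Phi_G(\delta_j)-\Phi_G((1-\varepsilon)\delta_j)}{\varepsilon}.
$$

The left derivative of the convex function $\Phi_G$ is $\varphi_G$. As $\varepsilon\downarrow0$, monotone convergence gives $B\ge W_{\Psi_G}(Y)$.

II: Put $\theta=\varphi_G(R)\le\bar\rho$. Each $g_i(R_t)$ is a static best response to $\theta_t$, so Lemma 3 applies to every $i\in G$. A best response that satisfies (2) remains optimal when (2) is imposed.

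The total payment is $\langle\mathcal X(\sigma,\theta),Y\rangle$. Since $\varphi_G(\delta)>c$ exactly when $\delta>r_G(c)$, Lemmas 2.II and 1.III show that it equals

$$
\int_0^\infty\!\!\int_0^\infty\nu\big(\{R>\max(z,r_G(c))\}\big)\,dz\,dc=\mathbb E\sum_j\delta_j(Y)\,\varphi_G(\delta_j(Y))=W_{\Psi_G}(Y).
$$

∎

**Proof of Lemma 8.** Start with $w=\tilde p$. At iteration $k$, let $d=(I-P)w$, and let $A_k$ be the support of $d$. We maintain two properties on $A_k$:

- $d>0$ where $\sigma=1$, and $d<0$ where $\sigma=0$;
- $w=\tilde p-q_{k-1}\sigma$.

Both hold for $k=1$. If $A_k$ is empty, then $w=0$ and we stop.

Otherwise, $A_k$ contains a state with $\sigma=1$. If it did not, we would have $d\le0$, and hence $w=\sum_{j\ge0}P^jd\le d<0$ on $A_k$. This contradicts $w=\tilde p\ge0$ there.

Thus $h^{A_k}\neq0$, and $e^k=(I-P)h^{A_k}\ne0$. The vector $e^k$ vanishes off $A_k$, and its nonzero entries have the signs of $d$. Put

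$$
\varepsilon=\min\{d(v)/e^k(v):e^k(v)\ne0\}>0,\qquad q_k=q_{k-1}+\varepsilon,
$$

and replace $w$ by $w-\varepsilon h^{A_k}$. Both properties are preserved, and the support of $d$ shrinks strictly. The procedure stops after at most $M$ updates, which proves (9).

To bound the bit length, let $\hat p$ solve $\hat p=\tilde p$ on $A_k$ and $\hat p=P\hat p$ off $A_k$. The updated vector is $w=\hat p-q_kh^{A_k}$. At a minimizing state $v$, we have $q_k=((I-P)\hat p)(v)/e^k(v)$. So all numbers come from linear systems in $P$, $\tilde p$ and $\sigma$, and have polynomial size.

Finally, (A.2) with $u=s^{A_k}$ gives

$$
\nu(A_k)=\alpha^\top(I-P)^{-1}(e^k)^+, \tag{A.3}
$$

which is computable in polynomial time. ∎
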